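\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{On the Average-Case Complexity of the von Neumann Algorithm with Away Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The von Neumann algorithm tests whether the origin lies in the convex hull of $n$ unit vectors in $\R^m$. Pe\~na, Rodr\'iguez and Soheili proved that with away steps it converges linearly on every feasible instance, at a rate set by the relative width of the polytope.

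We show that this linear convergence does not survive averaging, and we find what replaces it. For fixed $n>m\ge3$ and independent uniformly distributed vectors, the expected number of iterations needed to reach accuracy $\epsilon$ or certify infeasibility is $\Theta(\log^2(1/\epsilon))$ with away steps and $\Theta(1/\epsilon)$ without them. We also find the exact orders of the mean squared residual and of the tail of the halting time. The constants depend on $m$ and $n$; in the $\log^2(1/\epsilon)$ upper bound the dependence is polynomial. The relative width of a feasible instance is below $t$ with probability $\Theta(t^2)$, and no quantity that can replace it in the linear rate has a better tail exponent. Along the way we prove the conjecture of Pe\~na, Rodr\'iguez and Soheili that the relative and restricted widths coincide.
\end{abstract}

\section{Introduction}

Let $A=[a_1\ \cdots\ a_n]\in\R^{m\times n}$ have columns of Euclidean norm one. Call $A$ \emph{feasible} if $0\in\conv(A)$, that is, if $Ax=0$ for some $x$ in $\Delta:=\{x\ge0:\|x\|_1=1\}$. Infeasibility is certified by any $y$ with $A\T y>0$. Pe\~na, Rodr\'iguez and Soheili~\cite{PRS} analyzed the following method for this problem, whose away steps go back to Wolfe~\cite{Wo}. We write $\|\cdot\|$ for the Euclidean norm and $S(x)$ for the support of $x$.

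\medskip
\noindent{\bf Von Neumann Algorithm with Away Steps}

\noindent Start from $x_0:=e_1$. For $k=0,1,\dots$ put $y_k:=Ax_k$ and do the following.
\begin{enumerate}
\item If $A\T y_k>0$, halt.
\item Let $j:=\argmin_i\ip{a_i}{y_k}$ and $\ell:=\argmax_{i\in S(x_k)}\ip{a_i}{y_k}$.
\item If $\ip{y_k}{y_k-a_j}>\ip{y_k}{a_\ell-y_k}$, let $d_k:=e_j-x_k$ and $\theta_{\max}:=1$ (a \emph{regular step}, which uses $a_j$). Otherwise let $d_k:=x_k-e_\ell$ and $\theta_{\max}:=(x_k)_\ell/(1-(x_k)_\ell)$ (an \emph{away step}, which uses $a_\ell$).
\item Put $x_{k+1}:=x_k+\theta_kd_k$, where $\theta_k$ minimizes $\|y_k+\theta Ad_k\|$ over $[0,\theta_{\max}]$.
\end{enumerate}
The \emph{plain} von Neumann algorithm always takes the regular step. In both algorithms ties in Step 2 go to the smallest index, and the sequence stays constant once $y_k=0$.

The known rates depend on two quantities. The first is
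\[
\rho(A):=\max_{\|z\|=1}\min_i\ip{a_i}{z}.
\]
It is positive exactly when $A$ is infeasible, and $|\rho(A)|$ is the distance from $0$ to the boundary of $\conv(A)$. Epelman and Freund~\cite{EF} showed that the plain algorithm satisfies $\|y_k\|^2\le(1-\rho(A)^2)^k$ when $\rho(A)<0$. The second is the \emph{relative width}
\begin{equation}\label{eq:w}
w(A):=\min_{x\ge0,\;Ax\ne0}\frac{g(x)}{\|Ax\|},\qquad
g(x):=\max_{\ell\in S(x),\;1\le j\le n}\ip{Ax}{a_\ell-a_j}.
\end{equation}
For feasible $A$ it is positive and at least $|\rho(A)|$. By \cite[Theorem 1]{PRS}, the algorithm with away steps satisfies
\begin{equation}\label{eq:prs}
\|y_k\|^2\le\left(1-\frac{w(A)^2}{16}\right)^{k/2}
\end{equation}
on feasible instances, and it halts within $8/\rho(A)^2$ iterations on infeasible ones.

The feasible instances covered by \eqref{eq:prs} and not by~\cite{EF} form a null set. This raises two questions. How much do away steps gain on random data? And could a sharper version of \eqref{eq:prs} give linear convergence on average? We answer both for independent uniformly distributed columns.

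Let $\F$ be the event that $A$ is feasible. Let $H$ be the index at which the algorithm halts, and let $T_\epsilon$ be the first index at which it halts or $\|y_k\|\le\epsilon$. For fixed $n>m\ge3$, Theorems~\ref{thm:lower} and~\ref{thm:upper} establish the following orders as $\epsilon\to0$ and $k\to\infty$. Each entry is both a lower and an upper bound, up to factors that depend on $m$ and $n$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & plain & with away steps\\ \hline
$\E\,T_\epsilon$ & $1/\epsilon$ & $\log^2(1/\epsilon)$\\
$\E[\,\|y_k\|^2\mid\F\,]$ & $k^{-3/2}$ & $k^{-2}$\\
$\P(H>k\mid\F^c)$ & $k^{-1/2}$ & $k^{-1}$
\end{tabular}
\end{center}
Away steps thus improve the average dependence on $\epsilon$ from polynomial to polylogarithmic. However, the second logarithm cannot be removed, the mean squared residual decays only polynomially, and the expected time to certify infeasibility is infinite. The lower bounds concern the iterates themselves, so they limit every possible analysis of the algorithm.

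The exponents have a geometric source. For $|\rho(A)|$ to be small, the origin need only be near a facet. For $w(A)$ to be small, a full-dimensional simplex of columns containing the origin must lie near a supporting hyperplane. We prove that $\P(w(A)\le t\mid\F)$ has order $t^2$, and that every valid replacement for $w(A)$ in \eqref{eq:prs} is below $t$ with probability at least of this order. At this exponent the mean of $w(A)^{-2}$ diverges logarithmically. To treat infeasible instances we use the \emph{restricted width} $\phi(A)$ of~\cite{PRS}, and we prove Conjecture 1 of that paper: $\phi(A)=w(A)$ whenever $A\ne0$ and $0\in\conv(A)$.

The closest probabilistic results concern $\rho(A)$. Cheung, Cucker and Hauser~\cite{CCH} proved that $\P(|\rho(A)|\le t)$ has order $t$, and B\"urgisser, Cucker and Lotz~\cite{BCL} obtained much finer information on this distribution. Their tail estimate leads to the upper bounds in the first column of the table. The distance to the boundary also appears in a recent smoothed analysis of Frank--Wolfe methods~\cite{HD}. Linear rates for away steps in terms of global measures of the polytope are due to Lacoste-Julien and Jaggi~\cite{LJ} and Beck and Shtern~\cite{BS}. Pe\~na and Rodr\'iguez~\cite{PR} unified these measures and gave examples on which the rates are tight. Their identity between pyramidal width and facial distance is a global counterpart of the conjecture above. Rademacher and Shu~\cite{RS} showed that the global measures can be exponentially small in the dimension for random polytopes. Our slow instances for the plain algorithm are a stable form of the zig-zag examples of Canon and Cullum~\cite{CC}. As in the problems discussed by Amelunxen and Lotz~\cite{AL}, the averages here are driven by rare, nearly ill-posed inputs.

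Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. The facts about the widths used in Section~\ref{sec:upper} are proved, independently, in Section~\ref{sec:width}.

\section{Average-Case Lower Bounds}\label{sec:lower}

From now on $n>m\ge3$, and probabilities refer to independent columns distributed uniformly on the unit sphere. The letters $c,C$ denote positive constants that depend only on $m,n$ and may change from line to line. Logarithms are natural.

\begin{theorem}\label{thm:lower}
The following hold for all sufficiently small $\epsilon$ and large $k$, depending on $m,n$.
\begin{description}
\item[(a)] The algorithm with away steps satisfies
\[
\E\,T_\epsilon\ge c\log^2(1/\epsilon),\qquad \E[\,\|y_k\|^2\mid\F\,]\ge c\,k^{-2},\qquad \P(H>k\mid\F^c)\ge c\,k^{-1}.
\]
\item[(b)] The plain algorithm satisfies
\[
\E\,T_\epsilon\ge c/\epsilon,\qquad \E[\,\|y_k\|^2\mid\F\,]\ge c\,k^{-3/2},\qquad \P(H>k\mid\F^c)\ge c\,k^{-1/2}.
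\]
\end{description}
\end{theorem}

We first record some standard properties of the iteration. An away step with $\theta_k=\theta_{\max}$ is a \emph{drop step}. The \emph{slope} of iteration $k$ is $s_k:=-\ip{y_k}{Ad_k}$. In every executed iteration
\begin{equation}\label{eq:slope}
s_k\ge\|y_k\|^2-\min_i\ip{a_i}{y_k}\ge\|y_k\|^2 .
\end{equation}
The algorithm with away steps also has $s_k\ge g(x_k)/2$, because it takes the larger of two slopes whose sum is $g(x_k)$.

\begin{lemma}\label{lem:basic}
Both algorithms have the following properties, as long as they have not halted or reached $0$.
\begin{description}
\item[(a)] $\|y_k\|^2-\|y_{k+1}\|^2\ge\theta_ks_k\ge\theta_k^2\|Ad_k\|^2$. Except in a drop step, the left side is at least $s_k^2/4$.
\item[(b)] A regular step has $\theta_k\le1/2$ and $\|Ad_k\|\ge1$.
\item[(c)] If iteration $k$ uses $a_i$, then $\ip{a_i}{y_{k+1}}\ge\|y_{k+1}\|^2$. Equality holds except possibly in a drop step.
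\item[(d)] For $k\ge1$ we have $\|y_k\|^2\le8/k$. Moreover, there is $k'\le k$ such that $\|y_{k'}\|^2\le16/k$ and at least $k/4$ of the iterations $k',\dots,k-1$ are not drop steps.
\end{description}
\end{lemma}

\begin{proof}
We have $\theta_k=\min\{\theta_{\max},s_k/\|Ad_k\|^2\}$, and the squared norm decreases by $2\theta_ks_k-\theta_k^2\|Ad_k\|^2$. In a regular step $\ip{a_j}{y_k}\le0$ and $\|Ad_k\|^2=2s_k+1-\|y_k\|^2\ge2s_k$. This gives (b), and then (a) because $\|Ad_k\|\le2$.

For (c), note that $\ip{y_{k+1}}{Ad_k}\le0$, with equality outside drop steps. The vector $Ad_k$ is a positive multiple of $a_j-y_{k+1}$ in a regular step and of $y_{k+1}-a_\ell$ in an away step.

For (d) we use the counting argument of~\cite{LJ,PRS}. A drop step shrinks the support, and any other step adds at most one index. So at least $k/2$ of the first $k$ iterations are not drop steps. By (a) and \eqref{eq:slope}, each of them increases $\|y\|^{-2}$ by at least $1/4$. After $t$ of them, $\|y\|^2\le4/(t+4)$. Let $k'$ be the first index by which $\lfloor k/4\rfloor$ of them have been completed.
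\end{proof}

We now describe the slow instances. Split vectors into a horizontal part in $\R^{m-1}$ and a height, writing $a_i=(b_i,\eta_i)$ and $y_k=(r_k,h_k)$. Let $u:=(0,1)$. Let $v_2,\dots,v_{m+1}$ be unit vectors that form a regular simplex centered at $0$ in $u^\perp$. Fix
\[
\zeta:=\frac1{100m^2},\qquad 0<\delta\le\frac\zeta4 .
\]
Call $a_2,\dots,a_{m+1}$ the \emph{base columns}. We require
\begin{gather*}
\|a_i-v_i\|\le\zeta\quad(2\le i\le m+1),\qquad \|a_i-u\|\le\zeta\quad(i>m+1),\\
\eta_2=\dots=\eta_m=0,\qquad 0<|\eta_{m+1}|\le\zeta\delta .
\end{gather*}
Such a matrix is
\begin{itemize}
\item a \emph{$\delta$-sliver} if $\|a_1+v_2\|\le\zeta$ and $\delta\le\eta_1\le2\delta$;
\item a \emph{$\delta$-pyramid} if $\|a_1-u\|\le\zeta$ and $\|b_1\|\ge\zeta/2$.
\end{itemize}
We use the same names for the images of these matrices under orthogonal maps. Such maps do not change $x_k$ or $\|y_k\|$.

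\begin{lemma}\label{lem:prob}
For each choice of the sign of $\eta_{m+1}$, the random matrix $A$ is a $\delta$-sliver with probability at least $c\delta^2$, and a $\delta$-pyramid with probability at least $c\delta$.
\end{lemma}

\begin{proof}
For $(a_2,\dots,a_m)$ near $(v_2,\dots,v_m)$, let $R$ map the Gram--Schmidt basis of $(a_2,\dots,a_m,u)$ to that of $(v_2,\dots,v_m,u)$. Then $Ra_2,\dots,Ra_m\in u^\perp$. By continuity, with probability at least $c$ they also satisfy $\|Ra_i-v_i\|\le\zeta$. Given $a_2,\dots,a_m$, the remaining vectors $Ra_i$ are independent and uniform. The conditions on $Ra_{m+1}$ define a set of measure at least $c\delta$, and so do the conditions on $Ra_1$ for a sliver. The conditions on every other column define a set of measure at least $c$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $A$ be a $\delta$-sliver or a $\delta$-pyramid, and run either algorithm.
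\begin{description}
\item[(a)] $A$ is feasible if and only if $\eta_{m+1}<0$.
\item[(b)] If $h_k>0$, then the column $a_j$ selected in Step 2 is not within $\zeta$ of $u$.
\item[(c)] If $\|y_k\|\ge2h_k>0$, then $\|y_k\|-\|y_{k+1}\|\ge\theta_k/(8m)$.
\item[(d)] If the algorithm halts at $k$ and $h_k\ge\delta/16$, then $\|r_k\|\le m\zeta\delta h_k$. If also $k\ge1$, then iteration $k-1$ did not use a base column.
\end{description}
\end{lemma}

\begin{proof}
The regular simplex has inradius $1/(m-1)\ge1/m+\zeta$. Hence every $y=(r,h)$ satisfies
\begin{equation}\label{eq:base}
\min_{2\le i\le m+1}\ip{r}{b_i}\le-\frac{\|r\|}m,\qquad
\min_{2\le i\le m+1}\ip{y}{a_i}\le\zeta\delta|h|-\frac{\|r\|}m .
\end{equation}

(a) If $\eta_{m+1}>0$, all heights are nonnegative and only $a_2,\dots,a_m$ have height zero. These columns are linearly independent, since the least singular value of $[v_2\ \cdots\ v_m]$ is $(m-1)^{-1/2}>\zeta\sqrt m$. So $A$ is infeasible. Now let $\eta_{m+1}<0$, and suppose that $A\T y>0$ for some $y=(r,h)$. The first inequality in \eqref{eq:base} forces $h<0$, and the second gives $\|r\|\le m\zeta\delta|h|$. Since $\eta_1\ge\delta$, we get $\ip{y}{a_1}\le(m\zeta-1)\delta|h|<0$, a contradiction.

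(b) If $\|a-u\|\le\zeta$, then $\ip{y_k}{a}\ge(1-\zeta)h_k-\zeta\|r_k\|$. This exceeds the second bound in \eqref{eq:base}.

(c) Here $\|r_k\|\ge\|y_k\|/2$, so \eqref{eq:slope} and \eqref{eq:base} give $s_k\ge\|y_k\|/(4m)$. By Lemma~\ref{lem:basic}(a), $\|y_k\|-\|y_{k+1}\|\ge\theta_ks_k/(2\|y_k\|)\ge\theta_k/(8m)$.

(d) The bound on $r_k$ follows from \eqref{eq:base}. Every base column therefore satisfies $\ip{a_i}{y_k}\le(m+1)\zeta\delta h_k<h_k^2\le\|y_k\|^2$. Now apply Lemma~\ref{lem:basic}(c).
\end{proof}

The next proposition is the main step. On a sliver the algorithm quickly reduces the horizontal part of the residual, but it can reduce the height only at rate $\delta^2$.

\begin{proposition}\label{prop:sliver}
On a $\delta$-sliver, every iterate of the algorithm with away steps satisfies
\begin{equation}\label{eq:slow}
\|y_k\|\ge h_k\ge\frac\delta8\,(1-288\delta^2)^k .
\end{equation}
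Moreover, $H>1/(576\delta^2)$.
\end{proposition}

\begin{proof}
Put $Y_k:=\|y_k\|$. We have $\ip{a_1}{a_2}\le-1+2\zeta^2$, while $\ip{a_1}{a_i}\ge-2\zeta$ for $i\ne2$. So the first iteration yields $y_1=(a_1+a_2)/2$, with $Y_1\le\zeta$ and $h_1\ge\delta/2$.

Let $k\ge1$ and suppose that $h_0,\dots,h_k>0$. By Lemma~\ref{lem:flat}(b), iterations $0,\dots,k$ use only $a_1,\dots,a_{m+1}$, whose heights lie in $[-\delta,2\delta]$. Also $\|Ad_k\|\ge1-Y_k\ge1/2$. With Lemma~\ref{lem:basic}(a) this gives
\begin{equation}\label{eq:step}
|h_{k+1}-h_k|\le3\delta\theta_k,\qquad Y_k-Y_{k+1}\ge\frac{\theta_k^2}{8Y_k}.
\end{equation}

Let $K\ge1$ be the first index with $Y_K<2h_K$, or $K=\infty$ if there is none. By induction, \eqref{eq:step} and Lemma~\ref{lem:flat}(c) show that every iterate with $1\le k\le K$ has
\[
h_k\ge h_1-3\delta\sum_{i=1}^{k-1}\theta_i\ge\frac\delta2-24m\delta\,Y_1\ge\frac\delta4 .
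\]

For $k\ge K$ consider the potential $V_k:=h_k-Y_k/4$. It starts at $V_K\ge h_K/2\ge\delta/8$, and the heights stay positive as long as it does. Suppose that $V_K,\dots,V_k>0$. If $Y_k\ge2h_k$, then \eqref{eq:step} and Lemma~\ref{lem:flat}(c) give
\[
V_{k+1}-V_k\ge\theta_k\left(\frac1{32m}-3\delta\right)\ge0 .
\]
If $Y_k<2h_k$, then $Y_k\le4V_k$. Minimizing over $\theta_k$ in \eqref{eq:step} gives
\[
V_{k+1}-V_k\ge\frac{\theta_k^2}{32Y_k}-3\delta\theta_k\ge-72\delta^2Y_k\ge-288\delta^2V_k .
\]
In both cases $V_{k+1}\ge(1-288\delta^2)V_k>0$. This proves \eqref{eq:slow}.

Suppose now that the algorithm halts at an index $k\le1/(576\delta^2)$. Then $k\ge1$, and $h_k\ge\delta/16$ by \eqref{eq:slow}. By Lemma~\ref{lem:flat}(d), the last iteration used $a_1$. Let $\alpha:=(x_k)_1$. Since $h_k\le\alpha\eta_1+\zeta\delta$, we have $\alpha>0$, so that iteration was not a drop step. Lemma~\ref{lem:basic}(c) gives
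\[
h_k^2+\|r_k\|^2=\ip{a_1}{y_k}\ge\eta_1h_k-\|r_k\| .
\]
Using $\|r_k\|^2\le\|r_k\|\le m\zeta\delta h_k$, we obtain $h_k\ge\eta_1-2m\zeta\delta\ge0.99\,\eta_1$. On the other hand, $\zeta\ge Y_k\ge\alpha-(1-\alpha)$, so $\alpha\le(1+\zeta)/2$ and $h_k\le0.6\,\eta_1$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:pyramid}
There is $c_1>0$, depending only on $m$, such that on a $\delta$-pyramid the plain algorithm satisfies $H>k$ and $\|y_k\|\ge\delta$ for all $k\le c_1/\delta^2$.
\end{proposition}

\begin{proof}
Let $K$ be the first index with $h_K<\delta$, or $K=\infty$ if there is none. By Lemma~\ref{lem:flat}(b), all iterations before $K$ use base columns. By Lemma~\ref{lem:flat}(d) and $\|r_0\|\ge\zeta/2$, the algorithm does not halt before $K$. It remains to bound a finite $K$ from below. For $k<K$, since $\theta_k\le1/2$,
\begin{equation}\label{eq:height}
h_{k+1}\ge\bigl(1-(1+\zeta)\theta_k\bigr)h_k\ge e^{-2\theta_k}h_k\ge h_k/e .
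\end{equation}

The ratio $R_k:=\|y_k\|/h_k$ thus satisfies $R_0\le2$ and $R_{k+1}\le eR_k$. For $k\ge k_0:=2048m^2$, Lemma~\ref{lem:basic}(d) gives $\|y_k\|\le1/(16m)$. If also $R_k\ge2$, then Lemma~\ref{lem:flat}(c) gives $\|y_{k+1}\|\le(1-2\theta_k)\|y_k\|$, and so $R_{k+1}\le R_k$. Hence $R_k\le\bar R:=2e^{k_0}$ for all $k\le K$.

Let $J$ be the first index with $h_J<2e\delta$. Then $h_J\ge2\delta$ and $\|y_J\|\le2e\bar R\delta$. Lemma~\ref{lem:basic}(a,b) gives $\sum_{k=J}^{K-1}\theta_k^2\le\|y_J\|^2$. By \eqref{eq:height} and the Cauchy--Schwarz inequality,
\[
\log2\le\log\frac{h_J}{h_K}\le2\sum_{k=J}^{K-1}\theta_k\le4e\bar R\,\delta\sqrt K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $\delta:=1/(24\sqrt k)$. On a $\delta$-sliver, Proposition~\ref{prop:sliver} gives $H>k$ and $\|y_k\|\ge\delta/16$. By Lemmas~\ref{lem:prob} and~\ref{lem:flat}(a), the feasible and the infeasible $\delta$-slivers each have probability at least $c/k$. This proves the second and third bounds.

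For the first bound put $L:=\log(1/\epsilon)$. For each integer $k\in[L/\zeta^2,\,1/\epsilon]$ take $\delta^2:=L/(1728k)$. On a feasible $\delta$-sliver the algorithm never halts, and for small $\epsilon$,
\[
\|y_k\|\ge\frac\delta8\,e^{-576\delta^2k}=\frac\delta8\,\epsilon^{1/3}\ge c\,\epsilon^{5/6}>\epsilon .
\]
Since the norms are nonincreasing, $\P(T_\epsilon>k)\ge cL/k$. Summing over these $k$ gives $\E\,T_\epsilon\ge cL^2$.

(b) Use Proposition~\ref{prop:pyramid} with Lemmas~\ref{lem:prob} and~\ref{lem:flat}(a). The choice $\delta:=2\epsilon$ gives $\E\,T_\epsilon\ge c\delta\cdot c_1\delta^{-2}$. The choice $\delta:=\sqrt{c_1/k}$ gives the lower bounds $c\delta^3$ and $c\delta$ for the other two quantities.
\end{proof}

Slivers also limit any attempt to sharpen \eqref{eq:prs} with a better condition measure.

\begin{corollary}\label{cor:measure}
Let $\omega(A)\in[0,4]$ be measurable. Suppose that for every feasible $A$ there is $M(A)<\infty$ such that the algorithm with away steps satisfies $\|y_k\|^2\le M(A)\,(1-\omega(A)^2/16)^{k/2}$ for all $k$. Then $\P(\omega(A)\le t\mid\F)\ge ct^2$ for all small $t$. In particular, $\E[\,\omega(A)^{-2}\mid\F\,]=\infty$.
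\end{corollary}

\begin{proof}
On a feasible $\delta$-sliver, compare the hypothesis with \eqref{eq:slow} and let $k\to\infty$. This gives $1-\omega(A)^2/16\ge(1-288\delta^2)^4$, so $\omega(A)\le136\,\delta$. Apply Lemma~\ref{lem:prob}.
\end{proof}

By Theorem~\ref{thm:tail} below, $\omega=w$ attains the order $t^2$.

\begin{remark}
Pairwise steps and shortened steps do not remove the second logarithm. Keep the first iteration. In later iterations allow any of the directions $e_j-x_k$, $x_k-e_i$ and $e_j-e_i$ with $i\in S(x_k)$, provided that \eqref{eq:slope} holds, and any step length between zero and that of the exact line search in $\Delta$. The first statement of Lemma~\ref{lem:basic}(a) remains true. So does \eqref{eq:step}, because the first $m+1$ columns of a sliver are at least $1/2$ apart. Hence \eqref{eq:slow} and the first two bounds of Theorem~\ref{thm:lower}(a) hold for all such methods.
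\end{remark}

\section{Average-Case Upper Bounds}\label{sec:upper}

We keep the random model of Section~\ref{sec:lower} and show that all six lower bounds are attained.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$ and $k\ge1$.
\begin{description}
\item[(a)] There is an absolute constant $C_1$ such that the algorithm with away steps satisfies
\[
\E\,T_\epsilon\le C_1m^6n^3\log^2(1/\epsilon).
\]
It also satisfies $\E[\,\|y_k\|^2\mid\F\,]\le Ck^{-2}$ and $\P(H>k\mid\F^c)\le Ck^{-1}$.
\item[(b)] The plain algorithm satisfies
\[
\E\,T_\epsilon\le C/\epsilon,\qquad \E[\,\|y_k\|^2\mid\F\,]\le Ck^{-3/2},\qquad \P(H>k\mid\F^c)\le Ck^{-1/2}.
\]
\end{description}
\end{theorem}

Let $y^*$ be the point of least norm in $\conv(A)$. Put
\[
\bar A:=[a_1-y^*\ \cdots\ a_n-y^*],\qquad \kappa(A):=\max\{\|y^*\|,\,w(\bar A)\}.
\]
For feasible $A$ we have $\kappa(A)=w(A)$, and for infeasible $A$ we have $\|y^*\|=\rho(A)$. We use two tail bounds, valid for all $t>0$:
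\begin{equation}\label{eq:tails}
\P(|\rho(A)|\le t)\le Ct,\qquad \P(\kappa(A)\le t)\le C_0m^6n^3t^2 .
\end{equation}
The first is from~\cite{CCH}. The second, in which $C_0$ is absolute, is Theorem~\ref{thm:tail}.

Theorem 2 of~\cite{PRS}, applied to the function $\frac12\|y\|^2$ on a polytope of diameter at most $2$, states that the algorithm with away steps satisfies $\|y_k\|^2-\|y^*\|^2\le(1-\phi(\bar A)^2/16)^{k/2}$. By Proposition~\ref{prop:conj} below, it follows that
\begin{equation}\label{eq:gapup}
\|y_k\|^2-\|y^*\|^2\le\exp\bigl(-w(\bar A)^2k/32\bigr).
\end{equation}
If $H>k$, then a regular step from $y_k$ would reduce the squared norm by at least $\|y_k\|^4/4$. In that case
\begin{equation}\label{eq:gaplow}
\|y_k\|^2-\|y^*\|^2\ge\|y_k\|^4/4 .
\end{equation}

These estimates would lose a factor $\log k$ in the bound on $H$. The following lemma avoids the loss. For $J\subseteq\{1,\dots,n\}$ with $|J|=m-1$ and $i\notin J$, define:
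\begin{itemize}
\item $\sigma_J:=\min\{\|A_Jd\|:\|d\|_1=1\}$;
\item $\lambda_{J,i}$, the distance from $a_i$ to the span of $A_J$;
\item $\gamma_{J,i}$, the least distance from a column outside $J\cup\{i\}$ to the affine hull of $A_{J\cup\{i\}}$.
\end{itemize}

\begin{lemma}\label{lem:error}
Suppose that every $m+1$ columns of $A$ are affinely independent, that $\rho:=\rho(A)>0$, and that $\sigma_J\ge2\rho$ for all $J$. Then there is a pair $(J,i)$ such that $\lambda_{J,i}\le m\rho$ and
\[
g(x)\ge\frac{\sigma_J}{20}\min\Bigl\{\sqrt{\|Ax\|^2-\rho^2},\ \gamma_{J,i}\|Ax\|\Bigr\}\qquad\text{for all }x\in\Delta .
\]
\end{lemma}

\begin{proof}
The point $y^*$ lies in the supporting hyperplane $\{y:\ip{y^*}{y}=\rho^2\}$. By Carath\'eodory's theorem, $y^*=Ax^*$ for some $x^*\in\Delta$ supported on at most $m$ columns in this hyperplane. Exactly $m$ are needed, because every $\sigma_J$ exceeds $\rho$. Write $S(x^*)=J\cup\{i\}$ with $x^*_i\ge1/m$. Then $\lambda_{J,i}\le m\rho$, and the hyperplane is the affine hull of $A_{J\cup\{i\}}$. We drop the subscripts of $\sigma$ and $\gamma$.

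Let $y:=Ax$ and $f:=\|y\|^2-\rho^2$, and assume that $f>0$. Let $x'$ be the part of $x$ outside $J\cup\{i\}$, and let $\nu:=\|x'\|_1$. Since $\ip{y^*}{y}\ge\rho(\rho+\gamma\nu)$, we have $\|y-y^*\|^2\le f$ and $\|y\|\ge\rho+\gamma\nu$. The latter implies $\nu\le f/(\gamma\|y\|)$.

Write $x-x^*=\alpha x^*+d+x'$ with $d$ supported on $J$. Adding up the entries gives $|\alpha|\le\|d\|_1+\nu$. Hence
\[
\sigma\|d\|_1\le\|Ad\|\le\sqrt f+|\alpha|\rho+\nu\le\sqrt f+\frac\sigma2\|d\|_1+2\nu .
\]
Since $\sigma\le1$, it follows that
\[
\|x-x^*\|_1\le2\|d\|_1+2\nu\le\frac{10}\sigma\bigl(\sqrt f+\nu\bigr)\le\frac{20f}{\sigma\min\{\sqrt f,\ \gamma\|y\|\}} .
\]
The positive and negative parts of $x-x^*$ have equal mass, and the positive part is supported in $S(x)$. Therefore $f\le2\ip{y}{y-y^*}\le g(x)\|x-x^*\|_1$, which completes the proof.
\end{proof}

We also need some elementary estimates. Let $a$ be uniform on the unit sphere of $\R^m$, with $m\ge3$. For a fixed unit vector $p$, the density of $\ip{p}{a}$ is symmetric and at most $\sqrt m$. The distance from $a$ to a fixed subspace of codimension two is at most $t$ with probability at most $mt^2$. Finally, if $Z\ge0$ satisfies $\P(Z\le t)\le Ct^q$ for all $t$, with $q\in\{1,2\}$, then integration by parts gives
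\begin{equation}\label{eq:laplace}
\E\exp(-ckZ^2)\le Ck^{-q/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The events $\F$ and $\F^c$ both have positive probability, so conditioning affects only the constants $C$.

(a) Put $L:=\log(1/\epsilon)$ and suppose that $T_\epsilon>k\ge1$. Lemma~\ref{lem:basic}(d) gives $k<8/\epsilon^2$ and $\|y^*\|^2\le8/k$. By \eqref{eq:gapup} and \eqref{eq:gaplow}, $w(\bar A)^2\le(32/k)\log(4/\epsilon^4)$. Thus $\kappa(A)^2\le192L/k$, and \eqref{eq:tails} gives
\[
\E\,T_\epsilon\le1+\sum_{1\le k<8/\epsilon^2}\frac{192\,C_0m^6n^3L}{k}\le C_1m^6n^3L^2 .
\]

On $\F$ we have $s_k\ge w(A)\|y_k\|/2$. Lemma~\ref{lem:basic}(a,d) then gives
\[
\|y_k\|^2\le\frac{16}k\exp\bigl(-\kappa(A)^2k/64\bigr).
\]
The second bound follows from \eqref{eq:tails} and \eqref{eq:laplace}.

For the third bound, note that each fixed pair $(J,i)$ satisfies
\begin{equation}\label{eq:three}
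\P(\sigma_J\le t)\le Ct^2,\qquad \P(\lambda_{J,i}\le t\mid A_J)\le Ct,\qquad \P(\gamma_{J,i}\le t\mid A_J,a_i)\le Ct .
\end{equation}
The first inequality holds because $\sigma_J\le t$ puts some column of $A_J$ within $mt$ of the span of the other $m-2$. The other two follow from the density bound.

Suppose that $A$ is infeasible and $H>k$, so that $\rho^2\le8/k$. Outside an event of probability $C/k$, every $\sigma_J$ exceeds $2\sqrt{8/k}$ and Lemma~\ref{lem:error} applies. Let $\sigma,\lambda,\gamma$ belong to the pair that it provides. By Lemma~\ref{lem:basic}(a), each step other than a drop step either multiplies $\|y\|^2-\rho^2$ by at most $1-c\sigma^2$ or multiplies $\|y\|^2$ by at most $1-c\sigma^2\gamma^2$. One of these alternatives occurs at least $k/8$ times among the iterations $k',\dots,k-1$ of Lemma~\ref{lem:basic}(d). Using \eqref{eq:gaplow} and $\lambda\le m\rho\le m\|y_k\|$, we conclude that
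\[
\lambda\le C\exp(-c\sigma^2k)\qquad\text{or}\qquad\lambda\le Ck^{-1/2}\exp(-c\sigma^2\gamma^2k).
\]

Fix the pair $(J,i)$. The first event has probability at most $C/k$, by \eqref{eq:three} and \eqref{eq:laplace}. Split the second according to the integer part $l$ of $\sigma\gamma\sqrt k$. By \eqref{eq:three}, its probability given $A_J$ is at most
\[
\sum_{l\ge0}Ck^{-1/2}e^{-cl^2}\cdot\frac{l+1}{\sigma\sqrt k}\le\frac C{\sigma k}.
\]
The first bound in \eqref{eq:three} implies $\E[1/\sigma]\le C$. A union bound over the pairs finishes the proof of (a).

(b) On $\F$ we have $s_k\ge|\rho(A)|\,\|y_k\|$, so $\|y_k\|^2\le(16/k)\exp(-\rho(A)^2k/16)$. On $\F^c$, the event $H>k$ implies $\rho(A)^2\le8/k$. With \eqref{eq:tails} and \eqref{eq:laplace}, these facts give the second and third bounds. They also show that $T_\epsilon>k\ge1$ implies $k<8/\epsilon^2$ and $\rho(A)^2\le(16/k)\log(16/(k\epsilon^2))$. Hence
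\[
\E\,T_\epsilon\le1+C\int_0^{8/\epsilon^2}\sqrt{\frac1t\log\frac{16}{t\epsilon^2}}\;dt\le\frac C\epsilon .\qedhere
\]
\end{proof}

\begin{remark}
The six orders are unchanged if the law of $A$ has a density, relative to the uniform law, that is bounded above and away from zero. This includes the normalized columns of any fixed matrix perturbed by independent $N(0,s^2)$ entries with $s>0$. The constants then depend on the density as well.
\end{remark}

\section{The relative width of a random matrix}\label{sec:width}

In the two propositions of this section, $A$ is any nonzero matrix with $0\in\conv(A)$, and its columns need not be normalized. The minimum in \eqref{eq:w} is attained, since there are finitely many supports and the unit vectors in the cone of each form a compact set.

For $x\ge0$ with $Ax\ne0$, let $\phi(A,x)$ be the largest $\lambda$ such that
\[
Av'-Av=\lambda\frac{Ax}{\|Ax\|}\quad\text{for some }v,v'\in\Delta\text{ with }S(v')\subseteq S(x).
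\]
The restricted width $\phi(A)$ of~\cite{PRS} is the infimum of $\phi(A,x)$ over all such $x$. Linear programming duality, as in \cite[Proposition 1]{PR}, gives
\begin{equation}\label{eq:dual}
\phi(A,x)=\min_{p:\ \ip{p}{Ax}=\|Ax\|}\ \ \max_{\ell\in S(x),\;1\le j\le n}\ip{p}{a_\ell-a_j}.
\end{equation}

Both propositions use the same truncation. Given $x\ge0$ and $p$ with $\ip{p}{Ax}=\|Ax\|=1$, define $\beta\in\R^n$ by
\[
\beta_i:=\min\Bigl\{\ip{p}{a_i},\ \max_{\ell\in S(x)}\ip{p}{a_\ell}\Bigr\}.
\]
Then $\beta\le A\T p$, and $\max_i\beta_i-\min_i\beta_i$ equals the inner maximum in \eqref{eq:dual}. Since $\beta$ agrees with $A\T p$ on $S(x)$,
\begin{equation}\label{eq:long}
A\T z\ge\beta\quad\Longrightarrow\quad\|z\|\ge\ip{z}{Ax}\ge\ip{\beta}{x}=1 .
\end{equation}

\begin{proposition}\label{prop:conj}
If $A\ne0$ and $0\in\conv(A)$, then $\phi(A)=w(A)$.
\end{proposition}

\begin{proof}
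The inequality $\phi(A)\le w(A)$, noted in~\cite{PRS}, follows by taking $p=Ax/\|Ax\|$ in \eqref{eq:dual}.

For the converse, take $x\ge0$ with $\|Ax\|=1$ and let $p$ attain the minimum in \eqref{eq:dual}. Let $z$ be the point of least norm in the polyhedron $\{z:A\T z\ge\beta\}$, which contains $p$. By \eqref{eq:long}, $\|z\|\ge1$. The optimality conditions give $z=Ax'$ with $x'\ge0$ and $\ip{z}{a_\ell}=\beta_\ell$ for all $\ell\in S(x')$. Therefore
\[
w(A)\le\frac{g(x')}{\|z\|}\le\max_i\beta_i-\min_i\beta_i=\phi(A,x).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:simplex}
Suppose that $0\in\conv(A)$ and that the columns of $A$ affinely span $\R^m$. Then there are a set $I$ of $m+1$ indices and a unit vector $p$ such that $0\in\conv(A_I)$ and
\[
\ip{p}{a_\ell-a_j}\le w(A)\qquad\text{for all }\ell\in I,\ 1\le j\le n .
\]
\end{proposition}

\begin{proof}
Let $x$ attain the minimum in \eqref{eq:w}, scaled so that $\|Ax\|=1$. Form $\beta$ from $x$ and the vector $Ax$, so that $\max_i\beta_i-\min_i\beta_i=w(A)$. The linear program
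\[
\max\{\ip{\beta}{v}:Av=0,\ v\in\Delta\}
\]
is feasible and bounded, and its equality constraints have rank $m+1$. Let $I$ be a primal and dual feasible basis, with primal solution $v$ and dual solution $(z,\mu)$. Then $0\in\conv(A_I)$. Also $\ip{z}{a_i}+\mu\ge\beta_i$ for all $i$, with equality on $I$. Thus $\ip{z}{a_\ell-a_j}\le\beta_\ell-\beta_j\le w(A)$ for $\ell\in I$.

Moreover, $\mu=\ip{\beta}{v}\le\ip{Ax}{Av}=0$. So $A\T z\ge\beta$, and $\|z\|\ge1$ by \eqref{eq:long}. Take $p:=z/\|z\|$.
\end{proof}

We return to random unit columns. There are exponentially many candidates for the set $I$. As in Wendel's theorem~\cite{We} and in~\cite{BCL}, their number is offset by the probability that all the relevant signs are correct.

\begin{theorem}\label{thm:tail}
There is an absolute constant $C_0$ such that $\P(\kappa(A)\le t)\le C_0m^6n^3t^2$ for all $n>m\ge3$ and $t>0$.
\end{theorem}

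\begin{proof}
Put
\[
\xi:=\frac1{n\sqrt m},\qquad\tau:=7mnt,\qquad X:=\frac{6m^3\tau^2}{\xi}=294\,m^{11/2}n^3t^2 .
\]
We may assume that $X\le1/2$, since otherwise the bound is trivial. Then $t\le\xi$ and $m\tau\le1$.

Suppose that $\kappa(A)\le t$. Almost surely Proposition~\ref{prop:simplex} applies to $\bar A$. It gives $I$ and a unit vector $p$ with $y^*\in\conv(A_I)$ and $\ip{p}{a_\ell-a_j}\le t$ for $\ell\in I$ and all $j$. Average this inequality over $\ell$, or over $j$, with the weights that represent $y^*$. This shows that the following event $\mathcal E_I$ occurs: there are a unit vector $p$ and a probability vector $v$ with
\[
\|A_Iv\|\le t,\qquad|\ip{p}{a_i}|\le2t\ \ (i\in I),\qquad\ip{p}{a_j}\ge-2t\ \ (j\notin I).
\]
There are fewer than $2^n$ sets $I$, so it suffices to bound $\P(\mathcal E_I)$ by an absolute multiple of $2^{-n}X$.

\smallskip
\emph{Step 1: Gaussian columns.} Multiply the columns of $A_I$ by independent radii $R_i$ with $mR_i^2\sim\chi^2_m$. The resulting matrix $G\in\R^{m\times(m+1)}$ has independent $N(0,1/m)$ entries. The Chernoff bound $(se^{1-s})^{m/2}$ for the tails of $R_i^2$, at $s=1/16$ and $s=9$, shows that all $R_i$ lie in $[1/4,3]$ with probability at least $1-(m+1)(0.4^m+0.06^m)\ge1/2$.

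If this happens and $\mathcal E_I$ occurs, let $q\ge0$ be the unit vector proportional to $(v_i/R_i)_{i\in I}$. Since $6\sqrt{m+1}\,t\le7\sqrt m\,t=\xi\tau$, we get
\begin{equation}\label{eq:event}
\|G\T p\|\le\xi\tau,\qquad\|Gq\|\le\xi\tau,\qquad\ip{p}{a_j}\ge-2\xi\ \ (j\notin I).
\end{equation}
Let $\mathcal E'$ be the event that some unit vectors $p$ and $q\ge0$ satisfy \eqref{eq:event}. The radii are independent of $A$, so $\P(\mathcal E_I)\le2\P(\mathcal E')$.

\smallskip
\emph{Step 2: small singular values.} Let $D$ be the number of the $m$ singular values of $G$ that are at most $\tau$. On $\mathcal E'$ we have $D\ge1$. We claim that
\begin{equation}\label{eq:sing}
\P(D=d)\le m^d(m\tau)^{d(d+1)}\qquad(1\le d\le m).
\end{equation}
Take a basis matrix for the span of the corresponding $d$ left singular vectors. Multiply it on the right by the inverse of a $d\times d$ submatrix of largest absolute determinant. The new basis matrix is the identity on some $d$ rows, and by Cramer's rule all its entries lie in $[-1,1]$. Each of its columns $z$ satisfies $\|G\T z\|\le\sqrt m\,\tau$. So there are $d$ rows of $G$ each within $\sqrt m\,\tau$ of the span of the other $m-d$ rows.

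For a fixed choice of $d$ rows, and given the others, these distances are independent and distributed as $\chi_{d+1}/\sqrt m$. Since $\P(\chi_{d+1}\le s)\le s^{d+1}$, the claim follows.

\smallskip
\emph{Step 3: signs.} By orthogonal invariance we may take $G=P[\Sigma\ \,0]Q\T$, where $\Sigma$ lists the singular values in decreasing order and $P,Q$ are Haar distributed. Here $P$, $Q$, $\Sigma$ and the columns outside $I$ are independent. Condition on $\Sigma$, with $D=d$. By \eqref{eq:event}, $p$ is within $\xi$ of the span of the last $d$ columns of $P$, and $q$ is within $\xi$ of the span of the last $d+1$ columns of $Q$.

The unit sphere of $\R^d$ has a $\xi$-net of size at most $2d(1+2/\xi)^{d-1}\le2(6/\xi)^{d-1}$. This follows by packing balls of radius $\xi/2$ into the shell between the radii $1\pm\xi/2$. Fix such nets in $\R^d$ and $\R^{d+1}$, and map them into the two spans by $P$ and $Q$. On $\mathcal E'$, one of the at most $4(6/\xi)^{2d-1}$ resulting pairs $(\bar p,\bar q)$ has $\|p-\bar p\|\le3\xi$ and $\|q-\bar q\|\le3\xi$. That pair satisfies
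\[
\ip{\bar p}{a_j}\ge-5\xi\ \ (j\notin I),\qquad\bar q_i\ge-3\xi\ \ (i\in I).
\]
For each pair of net points these two conditions are independent. By the density bound, the first has probability at most
\[
(1/2+5/n)^{n-m-1}\le e^{10}\,2^{-(n-m-1)}.
\]
For the second, multiply the uniform unit vector $\bar q$ by an independent $\chi_{m+1}$ radius. With probability at least $1/2$ the radius is at most $2\sqrt m$. In that case the condition forces all entries of the resulting standard Gaussian vector to be at least $-6/n$. So the second condition has probability at most
\[
2(1/2+3/n)^{m+1}\le2e^6\,2^{-(m+1)}.
\]

\smallskip
\emph{Step 4: summation.} Together with \eqref{eq:sing}, these estimates give
\[
\P(\mathcal E')\le8e^{16}\,2^{-n}\sum_{d=1}^m m^d(m\tau)^{d(d+1)}(6/\xi)^{2d-1}.
\]
The term with index $d$ equals $X^d\,[6(m\tau)^d/\xi]^{d-1}$. It is at most $X^d$, because the bracket is at most $X$ when $d\ge2$. The sum is therefore at most $2X$, and $\P(\mathcal E_I)\le32e^{16}\,2^{-n}X$.
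\end{proof}

Corollary~\ref{cor:measure}, applied to \eqref{eq:prs}, supplies the matching lower bound.

\begin{corollary}
For fixed $n>m\ge3$ and all small $t>0$,
\[
ct^2\le\P(w(A)\le t\mid\F)\le Ct^2 .
\]
\end{corollary}

Our results fix the dependence on $\epsilon$, $k$ and $t$, but not the dependence on the dimensions. The factor $m^6n^3$ has not been optimized. The constants in Theorem~\ref{thm:lower} come from small neighborhoods of two configurations and decay rapidly with $m$ and $n$. The correct order of the coefficient of $\log^2(1/\epsilon)$, for example when $n=2m$, remains open.

\begin{thebibliography}{99}

\bibitem{AL} D.~Amelunxen and M.~Lotz. Average-case complexity without the black swans. \emph{J. Complexity} 41, 2017.

\bibitem{BS} A.~Beck and S.~Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. \emph{Math. Program.} 164, 2017.

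\bibitem{BCL} P.~B\"urgisser, F.~Cucker and M.~Lotz. Coverage processes on spheres and condition numbers for linear programming. \emph{Ann. Probab.} 38, 2010.

\bibitem{CC} M.~D.~Canon and C.~D.~Cullum. A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm. \emph{SIAM J. Control} 6, 1968.

\bibitem{CCH} D.~Cheung, F.~Cucker and R.~Hauser. Tail decay and moment estimates of a condition number for random linear conic systems. \emph{SIAM J. Optim.} 15, 2005. arXiv:math/0309278.

\bibitem{EF} M.~Epelman and R.~M.~Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. \emph{Math. Program.} 88, 2000.

\bibitem{HD} High-dimensional geometry and smoothed complexity of Frank--Wolfe dynamics. Preprint, arXiv:2612.49211.

\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. \emph{Advances in Neural Information Processing Systems} 28, 2015.

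\bibitem{PR} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear convergence of the Frank--Wolfe algorithm. \emph{Math. Oper. Res.} 44, 2019. arXiv:1512.06142.

\bibitem{PRS} J.~Pe\~na, D.~Rodr\'iguez and N.~Soheili. On the von Neumann and Frank--Wolfe algorithms with away steps. \emph{SIAM J. Optim.} 26, 2016. arXiv:1507.04073.

\bibitem{RS} L.~Rademacher and C.~Shu. The smoothed complexity of Frank--Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.

\bibitem{We} J.~G.~Wendel. A problem in geometric probability. \emph{Math. Scand.} 11, 1962.

\bibitem{Wo} P.~Wolfe. Convergence theory in nonlinear programming. In \emph{Integer and Nonlinear Programming}, North-Holland, 1970.

\end{thebibliography}

\end{document}
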